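\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newcounter{remark}
\def\remark{\addtocounter{remark}1\smallskip\noindent\emph{Remark \arabic{remark}:} }
\newcounter{testcase}
\def\testcase{\addtocounter{testcase}1\smallskip\noindent\emph{Test Case \arabic{testcase}:} }
\def\rank{\operatorname{rank}}
\def\Tr{\operatorname{Tr}}
\def\E{{\mathbb E}}\def\CC{{\mathbb C}}
\def\bA{{\mathbf A}}\def\bB{{\mathbf B}}\def\bC{{\mathbf C}}
\def\bH{{\mathbf H}}\def\bI{{\mathbf I}}\def\bJ{{\mathbf J}}
\def\bK{{\mathbf K}}\def\bP{{\mathbf P}}\def\bQ{{\mathbf Q}}
\def\bV{{\mathbf V}}\def\bW{{\mathbf W}}\def\bX{{\mathbf X}}
\def\bY{{\mathbf Y}}\def\bb{{\mathbf b}}\def\be{{\mathbf e}}
\def\bff{{\mathbf f}}\def\bh{{\mathbf h}}\def\bp{{\mathbf p}}
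\def\br{{\mathbf r}}\def\bs{{\mathbf s}}\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}\def\bx{{\mathbf x}}\def\by{{\mathbf y}}
\def\bz{{\mathbf z}}\def\bxi{{\boldsymbol\xi}}
\def\hW{{\widehat{\mathbf W}}}\def\hC{{\widehat{\mathbf C}}}
\def\tA{{\widetilde{\mathbf A}}}
\def\cB{{\mathcal B}}\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}\def\cT{{\mathcal T}}

\begin{document}
\title{Exact Recovery Conditions for Small-Packet Multiple Access Based on
Precoding and Block Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small packets from many terminals can share one uplink frame if each terminal
spreads its $d$ symbols over $T$ slots and a base station with $M$ antennas
separates them by block orthogonal matching pursuit (BOMP). The coherence and
restricted isometry guarantees for this receiver certify only
$O(\sqrt{MT/d})$ active users. For random orthonormal precoders and long
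packets, we replace them by a condition that is necessary and sufficient. It
holds for every number of antennas and almost every channel realization, it is
computed from $M\times M$ matrices, and it comes with the limiting value of the
estimation error. Under Rayleigh fading, we show that BOMP identifies a
fraction arbitrarily close to one of the dimension limit $MT/d$, once $M$ and
$d$ are large multiples of the logarithm of the number of online users. On
other channels BOMP can fail far below this limit. We therefore normalize its
selection rule by the beamformed residual energy. The resulting algorithm
succeeds for long packets on every channel for which each group of active users
has fewer symbols than signal dimensions. If a group has more symbols than
dimensions, no precoder and no receiver can bound the worst-case estimation
error.
\end{abstract}

\begin{IEEEkeywords}
small packet, block-sparsity, BOMP, random precoding, massive MIMO,
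exact recovery condition
\end{IEEEkeywords}

\section{Introduction}
When packets are short and sporadic, scheduling a transmission can cost more
than sending it. Xie, Yin, Chen and Wang \cite{xie14} proposed an uplink scheme
without scheduling. Each of $N$ online users owns a $T\times d$ precoder, the
$N_a$ active users transmit together, and a base station (BS) with $M$ antennas
finds them and their data by block orthogonal matching pursuit (BOMP).

A frame has $MT$ dimensions, so there is room for $MT/d$ packets. The main
theorem of \cite{xie14} guarantees recovery under a block-coherence condition,
which cannot hold beyond order $\sqrt{MT/d}$ users. For $M=8$, $d=200$ and
$T=1000$, the table in \cite{xie14} certifies one user, the simulations there
serve 24, and the dimension limit is 40.

In this paper, we determine when BOMP succeeds if the precoders are random
matrices with orthonormal columns, the design simulated in \cite{xie14}. We
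obtain three results.
\begin{enumerate}
\item \emph{Exact condition for BOMP:} We approximate the BOMP correlations by
deterministic quantities, with a non-asymptotic error bound. For long packets
this gives a necessary and sufficient condition for identifying the active
users in $N_a$ iterations. We also find the error variance of every symbol. The
channels need not follow any fading law.

\item \emph{Full load under Rayleigh fading:} For symbols of unit energy and
signal to noise ratio (SNR) $\rho_0$, BOMP succeeds with high probability if
\[
\frac{N_ad}{MT}+\frac1{\rho_0M}\le1-\epsilon
\]
and $M,d$ exceed a multiple of $\log N$ that depends only on $\epsilon$.

\item \emph{A selection rule for arbitrary channels:} We introduce
beam-normalized BOMP (BN-BOMP). For long packets it succeeds whenever every
group $J$ of active users satisfies $d|J|<T\rank[\bh_j]_{j\in J}$, where
$\bh_j$ is the channel of user $j$. Up to equality, this condition is necessary
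for any receiver with bounded estimation error. The algorithm needs neither
$N_a$ nor the SNR, and it tolerates any imbalance of received powers.
\end{enumerate}

Coherence guarantees for BOMP are due to Eldar, Kuppinger and B\"olcskei
\cite{ekb} and, with noise, to Ben-Haim and Eldar \cite{bhe}. The sharp block
restricted isometry condition is due to Wen et al.\ \cite{wen}; see also
\cite{liwen}. These results hold for all signals simultaneously and share the
square-root limitation (Remark 2). Bajwa, Duarte and Calderbank \cite{bdc} pass
this limitation for convex recovery with random supports, at the cost of a
logarithmic factor. For scalar OMP with independent Gaussian entries,
average-case guarantees were proved in \cite{tg,fr}. We borrow from \cite{tg}
the device of running the algorithm on the active users only. The work closest
to ours is the sequel \cite{xie15} to \cite{xie14}. It normalizes the
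correlations by the channel norms and estimates the success probability through
Gaussian approximations and averaging over the fading. Its authors present that
analysis as approximate.

Several of our tools have earlier sources. Large-system limits of linear
multi-antenna receivers were found in \cite{ht,cm,chd}, and equation
\eqref{eq.W} below is a zero-forcing version of the fixed-point equations of
that literature. It is also the equation of the regularized Tyler estimator
\cite{sbp}. The rank condition is the strict form of the Rado--Horn condition
\cite{horn,rado}. The BN-BOMP statistic is equivalent to the constant
false-alarm rate matched subspace detector \cite{sf} applied to one beam.
Leave-one-out copies of an iterative algorithm were used, for example, in
\cite{mwcc}. Our contribution is the analysis of the greedy selection and the
recovery theorems that follow from it.

Section \ref{sec.model} gives the model and Section \ref{sec.alg} the
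algorithms. The guarantees are stated in Section \ref{sec.main}, illustrated in
Section \ref{sec.ex} and discussed in Section \ref{sec.disc}. Section
\ref{sec.conc} concludes, and the appendices contain the longer proofs.

Notation: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the
Frobenius norm, $\preceq$ the semidefinite order and $\otimes$ the Kronecker
product. The matrix $\bB_S$ consists of the blocks of $\bB$ indexed by $S$, and
$\be_i$ is a standard basis vector. The letter $C$ denotes a sufficiently large
absolute constant whose value may change between occurrences. The constants in
$\lesssim$ and $O(\cdot)$ are also absolute.

\section{System Model}\label{sec.model}
Let $I\subseteq\{1,\dots,N\}$ be the set of active users, with $|I|=N_a\ge1$.
User $j\in I$ sends $\bP_j\bs_j$, where $\bs_j\in\CC^d$ is nonzero. As in
\cite{xie14}, the BS observes
\begin{equation}\label{eq.model}
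\by=\sqrt{\rho_0M}\sum_{j\in I}\bB_j\bs_j+\bz,\qquad
\bB_j=(\bP_j\otimes\bh_j)/\sqrt M .
\end{equation}
Our assumptions are the following.
\begin{enumerate}
\item The precoders $\bP_j$ are independent and uniformly distributed over the
complex $T\times d$ matrices with orthonormal columns, and $2\le d\le T/2$.
\item The noise $\bz\sim\mathcal{CN}(\mathbf 0,\bI_{MT})$ is independent of the
precoders.
\item The set $I$, the data and the channels $\bh_j\in\CC^M\setminus\{\mathbf
0\}$ are fixed. In Theorem \ref{th.2} only, the channels are random and
independent of everything else.
\item The BS knows the precoders and channels of all online users.
\end{enumerate}

Write
\[
\beta=\frac dT,\qquad \bu_j=\frac{\bh_j}{\|\bh_j\|},\qquad
g_j=\frac{\|\bh_j\|^2}{M},\qquad E_j=\rho_0\|\bh_j\|^2\|\bs_j\|^2,\qquad
p_j=\frac{E_j}T .
\]
For $j\in I$, the vector $\bxi_j=\bP_j\bs_j/\|\bs_j\|$ is uniform on the unit
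sphere of $\CC^T$. For $j\notin I$ we set $E_j=p_j=0$ and $\bxi_j=\mathbf 0$.
Then
\begin{equation}\label{eq.x}
\by=\bx_I+\bz,\qquad \bx_R:=\sum_{j\in R}\sqrt{E_j}\,\bxi_j\otimes\bu_j .
\end{equation}

\section{Algorithms For Data Recovery}\label{sec.alg}
For a set $S$ of users, let $\bQ_S$ be the projector onto the orthogonal
complement of the range of $\bB_S$. The least squares (LS) residual and its beam
toward user $j$ are
\[
\br_S=\bQ_S\by,\qquad \bv_j(S)=(\bI_T\otimes\bu_j^H)\br_S\in\CC^T .
\]

\subsection{BOMP Algorithm}
Starting from $\Lambda_0=\emptyset$, iteration $t$ has two steps.
\begin{enumerate}
\item With $S=\Lambda_{t-1}$, choose the $j\notin S$ that maximizes
\begin{equation}\label{eq.phi}
\phi_j(S)=\|\bB_j^H\br_S\|^2=g_j\|\bP_j^H\bv_j(S)\|^2 ,
\end{equation}
taking the smallest index in case of a tie.
\item Add this user to form $\Lambda_t$, and compute the LS estimate and the
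residual on $\Lambda_t$.
\end{enumerate}
We say that the algorithm \emph{identifies} $I$ if $\Lambda_{N_a}=I$. Any longer
run then also contains all active users.

\subsection{BN-BOMP Algorithm}
For an inactive user, $\phi_j$ is about $\beta g_j\|\bv_j\|^2$, which is large
when its beam collects much interference. BN-BOMP removes this effect by
maximizing
\begin{equation}\label{eq.gamma}
\gamma_j(S)=\frac{\|\bP_j^H\bv_j(S)\|^2}{\|\bv_j(S)\|^2}
\end{equation}
in step 1), with $0/0=0$. Given a target failure probability $\delta\in(0,1)$,
let $\gamma_*$ be the value that a $\mathrm{Beta}(d,T-d)$ variable exceeds with
probability $\delta/(4N^2)$. The algorithm stops as soon as no remaining user
has $\gamma_j>\gamma_*$.

\section{Data Recovery Guarantees}\label{sec.main}
We say that the active channels satisfy the \emph{dimension condition} if
\begin{equation}\label{eq.D}
d\,|J|<T\rank[\bh_j]_{j\in J}\qquad\text{for every nonempty }J\subseteq I .
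\end{equation}
For channels in general position, this is just $N_ad<MT$.

Assume \eqref{eq.D}. For $S\subseteq I$, define the $M\times M$ matrix
$\bW_S\succ0$ by
\begin{equation}\label{eq.W}
\bW_S^{-1}=\bI_M+\cF_S(\bW_S),\qquad
\cF_S(\bX):=\beta\sum_{i\in S}\frac{\bu_i\bu_i^H}{\bu_i^H\bX\bu_i}.
\end{equation}
Define the Hermitian matrix $\bC_S$ by the linear equation
$\cT_S(\bC_S)=\bA_S$, where
\begin{equation}\label{eq.C}
\cT_S(\bX):=\bW_S^{-1}\bX\bW_S^{-1}
-\beta\sum_{i\in S}\frac{\bu_i^H\bX\bu_i}{(\bu_i^H\bW_S\bu_i)^2}\,\bu_i\bu_i^H,
\quad \bA_S:=\bI_M+\sum_{j\in I\setminus S}p_j\bu_j\bu_j^H .
\end{equation}
Both equations have unique solutions by Lemma \ref{lem.fp}. The matrix $\bW_S$
describes how much of each spatial direction survives the projection $\bQ_S$,
and $\bC_S$ describes the spatial covariance of the residual. Put
\begin{equation}\label{eq.Phi}
\Phi_j(S)=g_j\left[\beta\,\bu_j^H\bC_S\bu_j
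+(1-\beta)\,p_j\,(\bu_j^H\bW_S\bu_j)^2\right].
\end{equation}
Finally, let
\[
\omega=\lambda_{\min}(\bW_I),\qquad L=\log(eN/\delta),\qquad
L_1=L+M+N_a+\log T .
\]
The number $\omega\in(0,1)$ depends only on $\beta$ and the directions of the
active channels. If $\beta\sum_{i\in I}\bu_i\bu_i^H\preceq\ell\,\bI_M$ with
$\ell<1$, then $\omega\ge1-\ell$, by Lemma \ref{lem.fp}(b) with
$\bX=(1-\ell)\bI_M$ and $c=1$.

\subsection{Exact Recovery Condition For BOMP Algorithm}
\begin{theorem}\label{th.1}
Suppose that \eqref{eq.D} holds and that
\begin{equation}\label{eq.T}
T\ge C M^2\omega^{-4}L_1 .
\end{equation}
Then (a) and (b) hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For all $S\subsetneq I$ and all $j\notin S$, active or not,
\begin{equation}\label{eq.approx}
\left|\frac{\phi_j(S)}T-\Phi_j(S)\right|
\lesssim g_j\|\bA_S\|\,M^2\omega^{-6}\sqrt{L_1/T}.
\end{equation}
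\item[(b)] The matrix $\bB_I$ has full column rank. Given the precoders, the
error of the LS estimate on $I$ in each symbol of user $j$ is circular Gaussian
with variance
\begin{equation}\label{eq.mse}
\frac{1-\beta}{\rho_0\,\bh_j^H\bW_I\bh_j}
\left(1+O\big(M\omega^{-2}\sqrt{L_1/T}\big)\right).
\end{equation}
\end{enumerate}
Moreover, the following zero-one law holds.
\begin{enumerate}
\item[(c)] Fix $M$, $N$, $I$, $\beta$, $\rho_0$ and the ratios
$\|\bs_j\|^2/d$. Fix channels that satisfy \eqref{eq.D} and lie outside a
certain Lebesgue null set. Let $S_0=\emptyset$, and obtain $S_{t+1}$ by adding
to $S_t$ the maximizer of $\Phi_j(S_t)$ over $j\in I\setminus S_t$. There is
$c>0$ such that, for all large $T$, BOMP identifies $I$ with probability at
least $1-e^{-cT}$ if
\begin{equation}\label{eq.exact}
\max_{j\in I\setminus S_t}\Phi_j(S_t)>\max_{j\notin I}\Phi_j(S_t),
\qquad t=0,\dots,N_a-1,
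\end{equation}
and with probability at most $e^{-cT}$ otherwise.
\end{enumerate}
\end{theorem}

The proof is in Appendix A. The null set only serves to exclude ties among the
numbers $\Phi_j(S)$.

\remark Theorem 1 of \cite{xie14} gives a sufficient condition and an upper
bound on the error. In the regime of part (c), condition \eqref{eq.exact} is
also necessary, and \eqref{eq.mse} gives the limiting variance itself.

\subsection{Conditions For BOMP Algorithm Under Rayleigh Fading}
For the fading law of \cite{xie14} we obtain an explicit condition, which does
not require \eqref{eq.T}. Let $s_l$ and $s_u$ be the smallest and largest of the
norms $\|\bs_j\|$, $j\in I$.

\begin{theorem}\label{th.2}
Let the channels be independent $\mathcal{CN}(\mathbf 0,\bI_M)$ vectors, and let
$0<\epsilon<1$. If
\begin{equation}\label{eq.ray}
\frac{N_ad}{MT}+\frac{d}{\rho_0Ms_l^2}\le1-\epsilon
\qquad\text{and}\qquad
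\min\{M,d\}\ge C\,\frac{s_u^2}{s_l^2}\,\frac{L}{\epsilon^4},
\end{equation}
then BOMP identifies $I$ with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix B. The coefficient of $N_ad/(MT)$ cannot be reduced
without losing the data, by Proposition \ref{prop.conv} below.

\remark Consider blocks with orthonormal columns. Put
$m=\max_{i\ne j}\|\bB_i^H\bB_j\|$, $\tau=\max_j\|\bB_j^H\bz\|$ and
$a=\sqrt{\rho_0M}s_l$. The condition of \cite[Theorem 1]{xie14} is then
\begin{equation}\label{eq.old}
a^2>\tau^2+m\{2(N_a-1)+N_a^2m\}a^2+2\tau\{(2N_a-1)m+1\}a .
\end{equation}
Like those of \cite{ekb,bhe}, it requires $N_am<1$. The condition of
\cite{wen} requires the squared block restricted isometry constant of order
$N_a+1$ to be below $1/(N_a+1)$.

Suppose $Nd\ge2MT$. The Welch inequality
$\|\bB^H\bB\|_F^2\ge(Nd)^2/(MT)$ shows that $\|\bB_i^H\bB_j\|_F^2/d$ is at least
$d/(2MT)$ on average over $i\ne j$. Hence $m^2\ge d/(2MT)$. Averaging over sets
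of $N_a+1$ blocks shows that the squared isometry constant is at least
$N_ad/(2MT)$. Each of these conditions therefore forces
\[
N_a<\sqrt{2MT/d},
\]
whatever the precoders and the SNR. Theorem \ref{th.2} also needs less energy.
Even for $m=0$, \eqref{eq.old} requires $a^2>(1+\sqrt2)^2\tau^2$, where $\tau^2$
is a maximum of variables with mean $d$. At light load, \eqref{eq.ray} only
requires $a^2$ slightly above $d$.

\subsection{Data Recovery Conditions For BN-BOMP Algorithm}
\begin{theorem}\label{th.3}
Suppose that \eqref{eq.D} and \eqref{eq.T} hold, and that
$E_l=\min_{j\in I}E_j$ satisfies
\begin{equation}\label{eq.bn}
\min\{d,E_l\}\ge C\omega^{-2}\sqrt{dL}.
\end{equation}
Then, with probability at least $1-\delta$, BN-BOMP identifies $I$ and stops
after exactly $N_a$ selections. Its output is then the LS estimate of Theorem
\ref{th.1}(b).
\end{theorem}

The proof is in Appendix C.

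\remark Fix $\beta$ and any active channels satisfying \eqref{eq.D}, for any
$M\ge1$. For long packets, the theorem allows $N$ to be exponential in $d$, and
the received energy per symbol to be of order $\sqrt{L/d}$. No upper bound on
the energies is needed. The inactive channels are unrestricted and may even
coincide with active ones.

\remark The proof also shows that the stopping test of BN-BOMP can be attached
to BOMP. Under the hypotheses of Theorem \ref{th.3}, outside an event of
probability $\delta$, a BOMP run that identifies $I$ is stopped after exactly
$N_a$ selections.

\subsection{Necessary Condition For Any Receiver}
\begin{proposition}\label{prop.conv}
Suppose that $d|J|>T\rank[\bh_j]_{j\in J}$ for some $J\subseteq I$. Then, for
all precoders, every receiver has infinite worst-case mean squared error over
complex data supported on $I$, even if it is told $I$.
\end{proposition}

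\begin{IEEEproof}
The $d|J|$ columns of $\bB_J$ lie in
$\CC^T\otimes\operatorname{span}\{\bh_j:j\in J\}$, which has smaller dimension.
Thus $\bB_I\bv=\mathbf 0$ for some $\bv\ne\mathbf 0$. The data vectors
$\bs_I+t\bv$, $t\in\mathbb R$, all give the same law of $\by$, and they are
arbitrarily far apart.
\end{IEEEproof}

\section{Examples}\label{sec.ex}
The quantities in Theorem \ref{th.1} can sometimes be found in closed form.

\testcase Let $M=1$. Condition \eqref{eq.D} is $\beta N_a<1$, and the matrices
are the scalars $W_S=1-\beta|S|$ and $C_S=A_SW_S$. Hence
\[
\Phi_j(S)=|h_j|^2W_S\,[\beta A_S+(1-\beta)p_jW_S].
\]
If all online users have the same gain $|h_j|$, every remaining active user
beats every inactive one. By \eqref{eq.approx}, BOMP succeeds for long packets
at every load $\beta N_a<1$ and every fixed positive SNR. The error variance
tends to $(1-\beta)/[\rho_0|h_j|^2(1-\beta N_a)]$. On the other hand, one
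inactive user with a large enough gain makes BOMP fail.

\testcase Equal gains do not suffice with several antennas. Let $N=M$. Give the
$M-1$ active users the directions $\bu_j=(\be_j+\be_M)/\sqrt2$, $j<M$, and give
the inactive user the direction $\be_M$. Take all $g_j=1$, and $p_j=p$ for
$j<M$. Since $\bW_\emptyset=\bI_M$ and $\bC_\emptyset=\bA_\emptyset$,
\[
\Phi_j(\emptyset)=\beta+p+\frac{\beta p(M-2)}4\quad(j<M),\qquad
\Phi_M(\emptyset)=\beta+\frac{\beta p(M-1)}2 .
\]
If $\beta M>4$, then \eqref{eq.approx} shows that the first choice of BOMP is
wrong with probability tending to one, at every fixed SNR. The normalized BOMP
of \cite{xie15} makes the same choice. Yet the load $N_ad/(MT)$ is below
$\beta$, which can be arbitrarily small. The active channels are linearly
independent, so \eqref{eq.D} holds and BN-BOMP succeeds for long packets.

\section{Discussions}\label{sec.disc}
\subsection{Type Of Guarantee}
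Coherence conditions apply to a given dictionary and to all data at once. Our
theorems hold with high probability over the precoders, for activity, data and
channels that do not depend on them. They say nothing about a prescribed
deterministic precoder.

\subsection{Finite Frames}
We have not optimized the absolute constants or the powers of $M$, $\omega$ and
$\epsilon$. In particular, we do not claim that our bounds certify the specific
frame sizes simulated in \cite{xie14}.

\subsection{Coding And The Boundary Case}
Proposition \ref{prop.conv} concerns unrestricted complex symbols, as does the
error bound in \cite[Theorem 1]{xie14}. It does not limit receivers that exploit
a finite alphabet or a channel code, such as the interference cancellation
algorithm of \cite{xie14}. We also leave open the case of equality in
\eqref{eq.D}.

\section{Conclusion}\label{sec.conc}
With random orthonormal precoders and long packets, the success of BOMP is
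decided by the finite-dimensional condition \eqref{eq.exact}. Under Rayleigh
fading with enough antennas, BOMP serves nearly $MT/d$ users. Normalizing by the
beam energy extends recovery to every channel that satisfies the dimension
condition, for every number of antennas.

\appendices
\section{Proof of Theorem \ref{th.1}}
We use two standard results.

\begin{result}\label{res.conc}
\cite[Ch.~5]{ledoux} Let $\bxi_1,\dots,\bxi_k$ be uniform on the unit sphere of
$\CC^m$, $m\ge2$, and let $\bz$ be a standard complex Gaussian vector, all
independent. Let $f$ be a real $1$-Lipschitz function of
$(\sqrt m\bxi_1,\dots,\sqrt m\bxi_k,\bz)$. For $t\ge1$, we have
$|f-\E f|\le C\sqrt t$ with probability at least $1-2e^{-t}$. If $f\ge0$, then
$\E f$ may be replaced by $(\E f^2)^{1/2}$.
\end{result}

\begin{result}\label{res.net}
\cite[Ch.~4]{vershynin} The unit sphere of $\CC^m$ has a $1/4$-net of at most
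$9^{2m}$ points. The norm of a matrix $\bX$ is at most twice the maximum of
$|\bv^H\bX\bu|$ over two such nets. For Hermitian $\bX$ one may take $\bv=\bu$.
\end{result}

To apply Result \ref{res.conc} \emph{at level} $x$ means to take $t$ equal to a
large absolute multiple of $x$. Complex functions are split into real and
imaginary parts. Level $L_1$ permits a union bound over all subsets of $I$, all
users, $(MT)^2$ further indices and a net in $\CC^M$. Level $kL$, used for
subsets of size $k$, permits a union bound over all nonempty subsets of $I$,
because at most $N^k$ have size $k$. Level $L$ permits a union bound over
$O(N^2)$ events. In each case the total failure probability is as small a fixed
fraction of $\delta$ as we need.

The first lemma treats the deterministic equations. Its part (a) is known from
the theory of the regularized Tyler estimator \cite{sbp}; we include a short
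proof.

\begin{lemma}\label{lem.fp}
Assume \eqref{eq.D}, and let $S\subseteq I$.
\begin{enumerate}
\item[(a)] Equation \eqref{eq.W} has a unique solution $\bW_S\succ0$.
\item[(b)] Let $\bX\succ0$ and $c>0$. If $\bX^{-1}\preceq c\bI+\cF_S(\bX)$, then
$\bX\succeq\bW_S/c$. The same holds with both inequalities reversed. In
particular, $\omega\bI\preceq\bW_I\preceq\bW_S\preceq\bI$.
\item[(c)] If $\bX$ is Hermitian, $c\in\mathbb R$ and $\cT_S(\bX)\succeq c\bI$,
then $\bX\succeq c\bW_S$. Consequently $\|\bX\|\le\|\cT_S(\bX)\|$, and $\cT_S$
is invertible on Hermitian matrices.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem.fp}]
The solutions of \eqref{eq.W} are the critical points of
\[
f(\bX)=\Tr\bX-\log\det\bX+\beta\sum_{i\in S}\log(\bu_i^H\bX\bu_i),
\qquad \bX\succ0 .
\]
Take a sequence that leaves every compact subset of the positive definite cone.
Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of its terms. Pass to a
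subsequence along which the corresponding orthonormal eigenvectors converge to
$\bv_1,\dots,\bv_M$. Let $m(i)$ be the first $m$ with $\bv_m^H\bu_i\ne0$. Then
$\bu_i^H\bX\bu_i/\lambda_{m(i)}$ is bounded away from zero along the
subsequence.

The vectors $\bu_i$ with $m(i)\ge m$ lie in a space of dimension $M-m+1$. So
\eqref{eq.D} gives $k_m:=M-m+1-\beta|\{i:m(i)\ge m\}|>0$. Summation by parts
shows that, up to an additive constant, $f(\bX)$ is at least
\[
\lambda_1-k_1\log\lambda_1+\sum_{m=2}^Mk_m\log\frac{\lambda_{m-1}}{\lambda_m},
\]
which tends to infinity. Thus $f$ attains its minimum, and a solution $\bW$
exists.

For (b), let $t>0$ be the largest number with $\bX\succeq t\bW$. Then
\[
\bX^{-1}\preceq c\bI+\cF_S(\bW)/t=\bW^{-1}/t-(1/t-c)\bI .
\]
If $t<1/c$, this gives $\bX\succ t\bW$, a contradiction. The reversed statement
follows in the same way from the smallest $t$ with $\bX\preceq t\bW$. Taking
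$c=1$ proves uniqueness. Since $\bW_S^{-1}\preceq\bI+\cF_I(\bW_S)$, we also get
$\bW_S\succeq\bW_I$. The bound $\bW_S\preceq\bI$ is immediate from \eqref{eq.W}.

For (c), note that $\cT_S(\bW_S)=\bI$. Let $t$ be the largest real number with
$\bY=\bX-t\bW_S\succeq0$. Then $\bY$ is singular, and
$\bW_S^{-1}\bY\bW_S^{-1}\succeq\cT_S(\bY)\succeq(c-t)\bI$. Hence $t\ge c$.
Applying this to $\pm\bX$ with $c=-\|\cT_S(\bX)\|$ gives the norm bound.
\end{IEEEproof}

For an $MT\times MT$ matrix $\bK$, define the normalized partial trace
\[
\pi(\bK)=\frac1T\sum_{t=1}^T(\be_t\otimes\bI_M)^H\bK(\be_t\otimes\bI_M).
\]
Put $\tA_S=\bI_T\otimes\bA_S$, $\hW_S=\pi(\bQ_S)$ and
$\hC_S=\pi(\bQ_S\tA_S\bQ_S)$.

\begin{lemma}\label{lem.pt}
Assume \eqref{eq.D} and \eqref{eq.T}. There is a number
$\theta\lesssim M\omega^{-2}\sqrt{L_1/T}$, with $\theta\le1/2$, such that the
following holds with probability at least $1-\delta/4$. The matrix $\bB_I$ has
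full column rank, and for all $S\subseteq I$,
\begin{equation}\label{eq.pt}
\frac{\bW_S}{1+\theta}\preceq\hW_S\preceq\frac{\bW_S}{1-\theta},\qquad
\|\hC_S-\bC_S\|\lesssim M\omega^{-4}\theta\,\|\bA_S\| .
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem.pt}]
The statement involves only the ranges of the precoders. We may therefore
replace the columns of each $\bP_i$ by $d$ independent uniform unit vectors,
whose span has the same law. Fix $S$ and drop it from $\bW_S$, $\bA_S$ and
$\tA_S$. List the normalized columns of $\bB_S$ in a fixed order, and write each
as $\bb=\bff_b\otimes\bu_b$. By \eqref{eq.D} there are fewer than $MT$ of them.

Let $\cB$ be an initial segment of the list, and let $\bb\in\cB$. Let $\bQ$ and
$\bQ_b$ project onto the orthogonal complements of $\cB$ and
$\cB\setminus\{\bb\}$. Put $\hW=\pi(\bQ)$, $\hC=\pi(\bQ\tA\bQ)$ and
\[
\bX_b=(\bff_b\otimes\bI)^H\bQ_b(\bff_b\otimes\bI),\qquad
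\bY_b=(\bff_b\otimes\bI)^H\bQ_b\tA\bQ_b(\bff_b\otimes\bI).
\]
The vector $\bff_b$ is independent of $\bQ_b$, so these matrices have
conditional means $\pi(\bQ_b)$ and $\pi(\bQ_b\tA\bQ_b)$. Since $\bQ_b-\bQ$ is a
projector of rank at most one, the means are within $1/T$ of $\hW$ and within
$2\|\bA\|/T$ of $\hC$. For a unit vector $\bv$, the forms $\bv^H\bX_b\bv$ and
$\bv^H\bY_b\bv/\|\bA\|$ are $2$-Lipschitz in $\bff_b$. Results \ref{res.conc}
and \ref{res.net} at level $L_1$ now give, for all $S$, $\cB$ and $\bb$,
\begin{equation}\label{eq.eta}
\|\bX_b-\hW\|\le\eta,\qquad \|\bY_b-\hC\|\le\eta\|\bA\|,
\end{equation}
where $\eta$ is an absolute multiple of $\sqrt{L_1/T}$. Set
$\theta=16M\eta/\omega^2$. By \eqref{eq.T}, we have $\theta\le1/2$,
$\eta\le\omega/4$ and $1/T\le\omega/6$. The rest of the proof is deterministic.

We show by induction on $|\cB|$ that $\hW\succeq\bW/(1+\theta)$. For the empty
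segment, $\hW=\bI$. Adding a column changes $\hW$ by at most $1/T$ in norm, so
the new segment has $\hW\succeq(\omega/2)\bI$. For every $\bb\in\cB$,
\eqref{eq.eta} then gives
\[
\chi_b:=\bb^H\bQ_b\bb=\bu_b^H\bX_b\bu_b\ge\omega/4 .
\]
Thus $\cB$ is linearly independent. Its dual basis consists of the vectors
$\bQ_b\bb/\chi_b$, and so
\begin{equation}\label{eq.dual}
\bI-\bQ=\sum_{\bb\in\cB}\frac{\bb\bb^H\bQ_b}{\chi_b},\qquad
\bQ=\bQ_b-\frac{\bQ_b\bb\bb^H\bQ_b}{\chi_b}.
\end{equation}
For every $\bK$ we have
$\pi(\bb\bb^H\bK)=T^{-1}\bu_b\bu_b^H(\bff_b\otimes\bI)^H\bK(\bff_b\otimes\bI)$.
Apply $\pi$ to the first identity in \eqref{eq.dual} and multiply on the right
by $\hW^{-1}$:
\[
\hW^{-1}=\bI+\frac1T\sum_{\bb\in\cB}\frac{\bu_b\bu_b^H\bX_b\hW^{-1}}{\chi_b}
=\bI+\frac1T\sum_{\bb\in\cB}\frac{\bu_b\bu_b^H}{\bu_b^H\hW\bu_b}
+\boldsymbol\Delta .
\]
Replacing $\bX_b\hW^{-1}$ by $\bI$, and then $\chi_b$ by $\bu_b^H\hW\bu_b$,
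changes a summand by at most $8\eta/\omega^2$ each time. So the Hermitian matrix
$\boldsymbol\Delta$ has norm at most $\theta$. The middle term on the right is
$\preceq\cF_S(\hW)$, and Lemma \ref{lem.fp}(b) closes the induction. For the
full list this term equals $\cF_S(\hW)$, and Lemma \ref{lem.fp}(b) also gives
the upper bound on $\hW_S$.

Now take the full list. By the first identity in \eqref{eq.dual},
\[
\bQ\tA\bQ=\tA\bQ-\sum_{\bb}\bb\bb^H\bQ_b\tA\bQ/\chi_b .
\]
Insert the second identity for the last factor $\bQ$ of each summand, and apply
$\pi$:
\[
\hC=\bA\hW-\frac1T\sum_{\bb}\left[\frac{\bu_b\bu_b^H\bY_b}{\chi_b}
-\frac{(\bu_b^H\bY_b\bu_b)\,\bu_b\bu_b^H\bX_b}{\chi_b^2}\right].
\]
Replace $\bY_b$ by $\hC$, both $\bX_b$ and $\hW$ by $\bW$, and $\chi_b$ by
$\bu_b^H\bW\bu_b$. We have $\|\bX_b-\bW\|,\|\hW-\bW\|\lesssim\theta$,
$\|\bY_b\|,\|\hC\|\le\|\bA\|$ and $\chi_b\ge\omega/4$. The total error
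therefore has norm $O(M\omega^{-3}\theta\|\bA\|)$. Up to this error,
\[
\big(\bI+\cF_S(\bW)\big)\hC=\left[\bA+\beta\sum_{i\in S}
\frac{\bu_i^H\hC\bu_i}{(\bu_i^H\bW\bu_i)^2}\,\bu_i\bu_i^H\right]\bW .
\]
Use \eqref{eq.W} and multiply on the right by $\bW^{-1}$. This gives
$\|\cT_S(\hC)-\bA\|\lesssim M\omega^{-4}\theta\|\bA\|$, and Lemma
\ref{lem.fp}(c) finishes the proof.
\end{IEEEproof}

The next lemma uses the fact that $\by$ depends on $\bP_j$ only through
$\bxi_j$. Let $\cG_j$ be the $\sigma$-field generated by $\bz$, $\bxi_j$ and the
precoders $\bP_i$ with $i\ne j$.

\begin{lemma}\label{lem.split}
Let $\bv$ be a $\cG_j$-measurable unit vector in $\CC^T$, and let
$c=|\bxi_j^H\bv|$. Then
\begin{equation}\label{eq.split}
\|\bP_j^H\bv\|^2=c^2+(1-c^2)\psi ,
\end{equation}
where, for $t\ge1$, $|\sqrt\psi-\sqrt\beta|\le C\sqrt{t/T}$ with probability at
least $1-2e^{-t}$. If $j\notin I$, then $c=0$ and
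$\psi\sim\mathrm{Beta}(d,T-d)$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem.split}]
Let $j\in I$. Given $\cG_j$, unitary invariance shows that
$\bP_j\bP_j^H-\bxi_j\bxi_j^H$ is a uniformly distributed projector of rank $d-1$
in the orthogonal complement of $\bxi_j$. Hence \eqref{eq.split} holds, with
$\sqrt\psi$ distributed as the norm of the first $d-1$ coordinates of a uniform
unit vector in $\CC^{T-1}$. (If $c=1$, take $\psi=\beta$.) Apply Result
\ref{res.conc}, and note that $|(d-1)/(T-1)-\beta|\le1/T$. For $j\notin I$, the
projector $\bP_j\bP_j^H$ is independent of $\cG_j$, and the same argument
applies with $d$ coordinates in $\CC^T$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th.1}]
All concentration bounds are applied at level $L_1$, and the resulting events
are intersected with that of Lemma \ref{lem.pt}. Put
$\eta_0=\sqrt{L_1/T}\le1$.

(a) Fix $S\subsetneq I$ and $j\notin S$, let $R=I\setminus S$, and condition on
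the precoders in $S$. Then $\br_S=\bQ_S(\bx_R+\bz)$. By \eqref{eq.x},
$\bx_R+\bz$ is the image of $((\sqrt T\bxi_i)_{i\in R},\bz)$ under a linear map
$\boldsymbol\Gamma$ with
\begin{equation}\label{eq.cov}
\boldsymbol\Gamma\boldsymbol\Gamma^H=\tA_S .
\end{equation}
So $\|\bv_j(S)\|$ is $\|\bA_S\|^{1/2}$-Lipschitz and has mean square
$T\bu_j^H\hC_S\bu_j\le T\|\bA_S\|$. Therefore
\begin{equation}\label{eq.a1}
\|\bv_j(S)\|^2/T=\bu_j^H\hC_S\bu_j+O(\eta_0\|\bA_S\|).
\end{equation}
For $j\in R$, write
\[
\bxi_j^H\bv_j(S)=\sqrt{E_j}\,(\bxi_j\otimes\bu_j)^H\bQ_S(\bxi_j\otimes\bu_j)
+(\bxi_j\otimes\bu_j)^H\bQ_S(\bx_{R\setminus\{j\}}+\bz).
\]
The quadratic form in the first term is $\bu_j^H\hW_S\bu_j+O(\eta_0)$. Given
$\bxi_j$, the second term is centered and $\|\bA_S\|^{1/2}$-Lipschitz, so it is
$O(\sqrt{L_1\|\bA_S\|})$. Since $p_j\le\|\bA_S\|$,
\begin{equation}\label{eq.a2}
|\bxi_j^H\bv_j(S)|^2/T=p_j(\bu_j^H\hW_S\bu_j)^2+O(\eta_0\|\bA_S\|).
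\end{equation}
This holds trivially for $j\notin I$. Finally, $\bv_j(S)$ is
$\cG_j$-measurable, and Lemma \ref{lem.split} gives
\[
\|\bP_j^H\bv_j(S)\|^2=\beta\|\bv_j(S)\|^2+(1-\beta)|\bxi_j^H\bv_j(S)|^2
+O(\eta_0\|\bv_j(S)\|^2).
\]
Substituting \eqref{eq.a1}, \eqref{eq.a2} and \eqref{eq.pt} proves
\eqref{eq.approx}.

(b) Let $\bp$ be a column of $\bP_j$, $j\in I$. Let $\bQ'$ project onto the
orthogonal complement of all columns of $\bB_I$ except the one built from $\bp$,
and put $\bV=(\bI\otimes\bu_j)^H\bQ'(\bI\otimes\bu_j)$. The LS error in the
corresponding symbol is circular Gaussian with variance
$1/(\rho_0\|\bh_j\|^2\,\bp^H\bV\bp)$.

We have $0\preceq\bV\preceq\bI$, and $\bV$ annihilates the other columns of
$\bP_j$. Given all other precoder columns, $\bp$ is uniform on the unit sphere
of the orthogonal complement of these $d-1$ columns. That space has dimension
$T-d+1>T/2$. Also $|\Tr\bV-T\bu_j^H\hW_I\bu_j|\le1$. Result \ref{res.conc}
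gives, for all columns,
\[
\bp^H\bV\bp=\frac{\Tr\bV}{T-d+1}+O(\eta_0)
=\frac{\bu_j^H\hW_I\bu_j}{1-\beta}+O(\eta_0).
\]
Now \eqref{eq.mse} follows from \eqref{eq.pt}, \eqref{eq.T} and
$\bu_j^H\bW_I\bu_j\ge\omega$.

(c) We first exclude ties. Fix $S\subsetneq I$ and distinct $j,l\notin S$, where
$j$ is active if either of them is. Replace $\bh_j$ by $\sqrt x\,\bh_j$, $x>0$.
This leaves \eqref{eq.D}, $\bW_S$ and $\cT_S$ unchanged. If $j$ is active, then
$\Phi_l(S)$ is affine in $x$, while $\Phi_j(S)$ is quadratic with positive
leading coefficient, by Lemma \ref{lem.fp}(c). If both users are inactive, then
$\Phi_l(S)$ is constant, while $\Phi_j(S)$ is a positive multiple of $x$,
because $\bC_S\succeq\bW_S$. In both cases a tie occurs for finitely many $x$.
By Fubini's theorem in polar coordinates, the channels with a tie form a null
set.

Outside this set, the finitely many gaps $|\Phi_j(S)-\Phi_l(S)|$ are positive
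and do not depend on $T$. Take $\delta=e^{-cT}$, so that $L_1/T\le2c$ for large
$T$. For small $c$, \eqref{eq.T} holds and the error in \eqref{eq.approx} is
less than half of every gap. On the event of part (a), BOMP thus follows the
sets $S_t$ as long as \eqref{eq.exact} holds. It selects an inactive user at the
first $t$ for which \eqref{eq.exact} fails.
\end{IEEEproof}

\section{Proof of Theorem \ref{th.2}}
\begin{IEEEproof}[Proof of Theorem \ref{th.2}]
Put $n=MT$, $\kappa=s_u/s_l$, $G=\rho_0Ms_l^2$, $G_j=\rho_0M\|\bs_j\|^2$ and
\[
\zeta=\kappa\sqrt{L/\min\{M,d\}} .
\]
By \eqref{eq.ray}, $\zeta$ is at most a small absolute multiple of $\epsilon^2$.
For $S\subsetneq I$, put $R=I\setminus S$, $k=|R|$,
$\bar G=k^{-1}\sum_{j\in R}G_j$ and $q=1-|S|d/n$. Then \eqref{eq.ray} gives
\begin{equation}\label{eq.q}
d\le G\le\bar G,\qquad \frac{kd}n+\frac d{\bar G}\le q-\epsilon .
\end{equation}

\emph{Step 1: rank and norms.} Almost surely, any $M$ or fewer channels are
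linearly independent. List the $N_ad<MT$ precoder columns user by user, and
consider the choice that assigns $\be_1,\dots,\be_T$ to them cyclically. Each
slot then carries at most $M$ columns, from distinct users, so $\bB_I$ has full
column rank. Some maximal minor is thus a nonzero polynomial in the precoder
entries. Hence $\bB_I$ has full column rank almost surely for Gaussian
precoders, and so also for ours, whose ranges have the same law. It follows that
$\Tr\bQ_S=qn$.

Let $\boldsymbol\Xi=[\bxi_j]_{j\in I}$ and $\bH=[\bh_j]_{j\in I}$. By Results
\ref{res.conc} and \ref{res.net}, outside an event of probability $\delta/8$,
\begin{equation}\label{eq.norms}
\|\boldsymbol\Xi\|^2\lesssim\frac{T+N_a+L}T\lesssim1+\frac Md,\qquad
\|\bH\|^2\lesssim M+N_a+L\lesssim\frac nd .
\end{equation}

\emph{Step 2: residual energy.} Here Result \ref{res.conc} is used at level
$kL$. Condition on all precoders and on the channels in $S$. We have
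$\bx_R=\sum_{j\in R}\sqrt{G_j/M}\,\bxi_j\otimes\bh_j$. So $\|\bQ_S\bx_R\|$ is a
function of the Gaussian vectors $(\bh_j)_{j\in R}$ with Lipschitz constant at
most $\kappa\sqrt{G/M}\|\boldsymbol\Xi\|$. By \eqref{eq.norms}, it is within
$O(\zeta\sqrt{k\bar G})$ of the square root of its conditional mean square
\[
\sum_{j\in R}G_j\,\bxi_j^H\bV\bxi_j,\qquad
\bV=\frac1M\sum_{m=1}^M(\bI_T\otimes\be_m)^H\bQ_S(\bI_T\otimes\be_m).
\]
Here $0\preceq\bV\preceq\bI$ and $\Tr\bV=qT$. Given $\bQ_S$, this sum has mean
$qk\bar G$. As a function of $(\sqrt T\bxi_j)_{j\in R}$, its Lipschitz constant
is at most $2(\sum_{j\in R}G_j^2/T)^{1/2}\le2\kappa\bar G\sqrt{k/T}$. Its
deviation is therefore $O(\zeta k\bar G)$. We next apply Result \ref{res.conc}
to $\bz$, using $L\le\zeta^2d\le\zeta^2\bar G$ and $kL\le\zeta^2n$. Altogether,
for all $S\subsetneq I$,
\begin{equation}\label{eq.en}
\|\bQ_S\bx_R\|^2=k\bar G\,(q+O(\zeta)),\quad
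|\bx_R^H\bQ_S\bz|\lesssim\zeta k\bar G,\quad
\|\bQ_S\bz\|^2=n(q+O(\zeta)).
\end{equation}
With \eqref{eq.q}, this gives
\begin{equation}\label{eq.res}
\frac dn\|\br_S\|^2\le q\bar G\left(\frac{kd}n+\frac d{\bar G}\right)
+O(\zeta\bar G)\le\bar G\,\big(q^2-q\epsilon+O(\zeta)\big).
\end{equation}

\emph{Step 3: active users.} By the Cauchy--Schwarz inequality,
\[
|\bx_R^H\br_S|\le\sum_{j\in R}\sqrt{G_j}\,\|\bB_j^H\br_S\|
\le k\sqrt{\bar G}\max_{j\in R}\|\bB_j^H\br_S\| .
\]
The left side is $k\bar G(q+O(\zeta))$ by \eqref{eq.en}. Hence
\begin{equation}\label{eq.act}
\max_{j\in R}\phi_j(S)\ge\bar G\,\big(q^2-O(\zeta)\big).
\end{equation}

\emph{Step 4: inactive users.} Let $\Theta_S$ be the maximum of
$|(\bff\otimes\bu)^H\br_S|$ over unit vectors $\bff\in\CC^T$ and $\bu\in\CC^M$.
It is the spectral norm of the residual arranged as a matrix. Condition on the
active channels and on the precoders in $S$. By \eqref{eq.cov}, each of these
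linear forms is centered and $\|\bA_S\|^{1/2}$-Lipschitz. By \eqref{eq.norms},
\[
\|\bA_S\|\le1+\kappa^2G\|\bH\|^2/n\lesssim\kappa^2G/d .
\]
Apply Results \ref{res.conc} and \ref{res.net} at level
$T+M+N_a+L\lesssim n/\min\{M,d\}$. For all $S$, this gives
\begin{equation}\label{eq.op}
(d/n)\,L\,\Theta_S^2\lesssim\zeta^2G .
\end{equation}

Now run BOMP with its choices restricted to $I$. The $N_a$ proper subsets $S$
that it visits, and their residuals, are independent of the inactive channels
and precoders. For such an $S$ and $j\notin I$, the norm
$\|(\bI\otimes\bh_j^H)\br_S\|$ is $\Theta_S$-Lipschitz in $\bh_j$ and has mean
square $\|\br_S\|^2$. Result \ref{res.conc} and Lemma \ref{lem.split}, both at
level $L$, give
\[
\|\bB_j^H\br_S\|\le(1+C\zeta)\sqrt{d/n}\,\big(\|\br_S\|+C\Theta_S\sqrt L\big)
\]
for all these $S$ and $j$. By \eqref{eq.res} and \eqref{eq.op},
\[
\phi_j(S)\le\bar G\,\big(q^2-q\epsilon+O(\zeta)\big).
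\]
Since $q\epsilon\ge\epsilon^2$, this is strictly below the bound in
\eqref{eq.act}. By induction, the unrestricted run coincides with the restricted
one, and so it identifies $I$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th.3}}
\begin{IEEEproof}[Proof of Theorem \ref{th.3}]
Condition \eqref{eq.bn} implies that $d\omega^4/L$ and $E_l\omega^2/L$ exceed a
large absolute constant. Put $c_j(S)=|\bxi_j^H\bv_j(S)|/\|\bv_j(S)\|$, with
$0/0=0$.

\emph{Step 1: the statistics along the run.} Run the algorithm with its choices
restricted to $I$ and without stopping. Call the resulting sets
$U_0,\dots,U_{N_a}=I$. For $j\notin I$, these sets and their residuals are
$\cG_j$-measurable. There are at most $N^2$ pairs $(j,t)$ with $j\notin I$. By
Lemma \ref{lem.split} and the choice of $\gamma_*$, with probability at least
$1-\delta/4$,
\begin{equation}\label{eq.in}
\gamma_j(U_t)\le\gamma_*\qquad\text{for all }j\notin I,\ 0\le t\le N_a .
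\end{equation}

For $j\in I$, the sets $U_t$ need not be $\cG_j$-measurable. Consider instead
the run on the same vector $\by$ with choices restricted to $I\setminus\{j\}$.
Its sets and residuals are $\cG_j$-measurable, and its $t$-th set equals $U_t$
whenever $j\notin U_t$. Apply Lemma \ref{lem.split} at level $L$ along each of
these $N_a$ runs. Since $L\le d$, we get $|\psi-\beta|\le\Delta$ in all cases,
where $\Delta$ is an absolute multiple of $\sqrt{dL}/T$. By the same tail bound,
we may choose the multiple so that $\gamma_*\le\beta+\Delta$. As $\beta\le1/2$,
\eqref{eq.split} gives
\begin{equation}\label{eq.ac}
\gamma_j(U_t)\ge\beta-\Delta+\tfrac12c_j(U_t)^2
\qquad\text{if }j\in I\setminus U_t\text{ and }\bv_j(U_t)\ne\mathbf 0 .
\end{equation}

\emph{Step 2: some active user is well aligned.} Let $S\subsetneq I$,
$R=I\setminus S$, $k=|R|$, $E_R=\sum_{j\in R}E_j$ and $a=\|\bQ_S\bx_R\|$. Given
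$\bQ_S$, the variable $a$ is $\sqrt{E_R/T}$-Lipschitz in
$(\sqrt T\bxi_j)_{j\in R}$. On the event of Lemma \ref{lem.pt}, its mean square
is $\sum_{j\in R}E_j\bu_j^H\hW_S\bu_j\ge2\omega E_R/3$. Result \ref{res.conc} at
level $L_1$ and \eqref{eq.T} give, for all $S$,
\begin{equation}\label{eq.a}
a^2\ge\omega E_R/2\ge\omega kE_l/2 .
\end{equation}

Let $\bJ$ be the map $\br\mapsto((\bI_T\otimes\bu_j^H)\br)_{j\in R}$. Then
$\|\bJ\|_F^2=kT$. Since $\bW_I\preceq\bI$, equation \eqref{eq.W} gives
$\beta\sum_{j\in I}\bu_j\bu_j^H\preceq\bW_I^{-1}$, and so
$\|\bJ\|^2\le1/(\beta\omega)$. Condition on the precoders, and apply Result
\ref{res.conc} to $\bz$ at level $kL$. For all $S$,
\[
|\bx_R^H\bQ_S\bz|\le Ca\sqrt{kL}\le\frac{a^2}2,\qquad
\|\bJ\bQ_S\bz\|\le\sqrt{kT}+C\sqrt{\frac{kL}{\beta\omega}}\le2\sqrt{kT}.
\]
The last inequality in each chain uses \eqref{eq.bn}, and in the first chain
also \eqref{eq.a}. Let $c_*=\max_{j\in R}c_j(S)$. Since
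$\bx_R^H\br_S=a^2+\bx_R^H\bQ_S\bz$, the Cauchy--Schwarz inequality gives
\[
\frac{a^2}2\le\Big|\sum_{j\in R}\sqrt{E_j}\,\bxi_j^H\bv_j(S)\Big|
\le c_*\sqrt{E_R}\,\|\bJ\br_S\|
\le c_*\sqrt{E_R}\left(\frac a{\sqrt{\beta\omega}}+2\sqrt{kT}\right).
\]
With \eqref{eq.a} and $E_R\ge kE_l$, this yields
$1/c_*\le(8/\omega)(\sqrt{T/d}+\sqrt{T/E_l})$. Hence, by \eqref{eq.bn},
\begin{equation}\label{eq.cstar}
c_*^2\ge\frac{\omega^2\min\{d,E_l\}}{256\,T}>4\Delta .
\end{equation}

\emph{Step 3: conclusion.} The events above hold together with probability at
least $1-\delta$. For $t<N_a$, \eqref{eq.ac} and \eqref{eq.cstar} show that some
remaining active user has $\gamma_j(U_t)>\beta+\Delta\ge\gamma_*$. By
\eqref{eq.in}, no inactive user exceeds $\gamma_*$. The actual algorithm
therefore does not stop, and it makes the same choice as the restricted run. At
$t=N_a$ it stops, again by \eqref{eq.in}.

Step 1 remains valid if the restricted runs select by $\phi_j$ instead of
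$\gamma_j$, and Step 2 holds for all $S$. This proves the claim of Remark 4.
\end{IEEEproof}

\end{document}
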